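\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of Forecasting a Collaboration:\\ Support Vector Machines with Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Before data owners agree to pool their records, they want to know how good the pooled model would be. We study how accurately they can find out, for the support vector machine with regularization weight $\lambda$ and features in the $d$-dimensional unit ball. The messages of owner $\ell$ must be $\epsilon_\ell$-differentially private. Interaction is unrestricted, but there is no trusted curator and no cryptography. For $n$ records in total, let $\tau=n^{-1}(\sum_\ell\epsilon_\ell^{-2})^{1/2}$ and $p=\min\{d,\sqrt\lambda/\tau\}$. We prove that the minimax error in estimating the optimal pooled training cost is
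\[
\frac{\tau}{\sqrt\lambda}+\frac1\lambda\min\{p^2\tau^2,\ \sqrt p\,\tau\}
\]
up to logarithmic factors. This holds in every dimension for any fixed number of equally large owners, provided that $\lambda\le1/16$, all budgets are at most one, owner $\ell$ has at least $1/(\epsilon_\ell\sqrt\lambda)$ records, and no owner contributes more than three quarters of $\sum_\ell\epsilon_\ell^{-2}$. Under further size conditions it holds for any number of owners. A curator would pay only the first term. Without one, forecasting is as hard as training the model while $p\le\tau^{-2/3}$, and it becomes easier above this threshold.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Contributions}
Several banks consider building a fraud detector from their combined transactions. Arranging this is costly, so they would first like to know whether the joint model would be much better than the one they already use. The answer depends on records that they cannot show each other. A natural proposal is a pilot study, which spends a small privacy budget to estimate one number: the cost that the best model attains on the pooled data. Is such a study cheaper than the collaboration it is meant to assess?

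Wu, Farokhi, Smith, and Kaafar~\cite{wu} set the goal of predicting the result of a private collaboration in advance. In their model, an untrusted learner queries $N$ owners, and owner $\ell$ answers with pure $\epsilon_\ell$-differential privacy (DP). Their predictions are expressed through
\begin{equation}\label{eq:tau}
\tau:=\frac1n\Big(\sum_{\ell=1}^N\frac1{\epsilon_\ell^2}\Big)^{1/2},
\end{equation}
where $n$ is the total number of records, and they are tested on regression and on a support vector machine (SVM). These predictions concern the gap between the private model and the best pooled model. They leave open the cost $V$ of the best pooled model itself, which decides whether there is anything to gain. This number cannot be inferred from dataset sizes and budgets. It has to be measured privately.

We determine the price of this measurement for the SVM. Let $\lambda$ be the regularization weight and $d$ the number of features, and put
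\begin{equation}\label{eq:psi}
\Psi(x):=\frac{\tau}{\sqrt\lambda}+\frac1\lambda\min\{x^2\tau^2,\ \sqrt x\,\tau\},
\qquad p:=\min\Big\{d,\frac{\sqrt\lambda}{\tau}\Big\}.
\end{equation}
One record changes $V$ by $O(1/(n\sqrt\lambda))$, so a trusted curator can release $V$ with error $O(\tau/\sqrt\lambda)$ in every dimension. The second term of $\Psi$ is the price of having no curator. Our contributions are as follows.
\begin{itemize}
\item We give a protocol that estimates $V$ with error $\Psi(p)$, up to logarithmic factors, for any owners with $\tau\le\sqrt\lambda\le1$ (Theorems~\ref{thm:privacy} and~\ref{thm:upper}).
\item We prove a lower bound for all protocols, with no limit on rounds, message length, or computation (Theorem~\ref{thm:lower}). It needs $\lambda\le1/16$, budgets at most one, and the size and balance conditions of Assumption~\ref{as:balance}.
\item Under that assumption, the bounds match up to logarithmic factors in two settings (Corollary~\ref{cor}). The first is a fixed number of equally large owners, in every dimension. The second is any number of owners, each with at least $d/(\epsilon_\ell\sqrt\lambda)$ records.
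\end{itemize}
In these settings the opening question has a sharp answer. Training has excess cost at most about $p^2\tau^2/\lambda$. If $p\le\tau^{-2/3}$, no pilot study does substantially better in the worst case than training the model and evaluating it. Above this threshold, the forecast is more accurate than the trained model by a factor of about $p^{3/2}\tau$. Its error stops growing with the dimension at $d=\sqrt\lambda/\tau$.

\subsection{Related Work}
\textbf{Assessing a Collaboration in Advance.} We claim no priority for the general question. Haghifam et al.~\cite{haghifam} study algorithms and limits for privately assessing the benefit of combining datasets without a trusted party. Asghar et al.~\cite{asghar} give a protocol based on homomorphic encryption and label privacy. Kova\v{c}evi\'c et al.~\cite{kovacevic} predict the gain of private transfer learning from summary statistics. Estimating an optimal loss without learning has also been studied without privacy~\cite{kong}, with a curator~\cite{brown}, and in the non-interactive local model~\cite{edmonds}. To our knowledge, the minimax error for the optimal SVM cost under interactive multi-owner DP had not been determined.

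\textbf{Private Training.} With a curator, the optimal excess cost for strongly convex Lipschitz losses under pure DP is about $d^2/(\lambda n^2\epsilon^2)$~\cite{bst}. Optimal rates without a curator are given in~\cite{lowy,gao} for approximate DP. Lower bounds for training do not apply to forecasting, because they rely on the output having many coordinates. The training bounds in our theorems are by-products, included for comparison.

\textbf{Limits of Multi-Party Privacy.} McGregor et al.~\cite{mcgregor} showed that two parties computing an inner product lose a factor of about $\sqrt n$ relative to a curator. They also related privacy to information cost. Nearly linear gaps are known for other functions~\cite{mcgregor,chen}. For the optimal SVM cost we obtain a gap of about $n^{2/3}$ when $\lambda=n^{-2/3}$. The first term of our lower bound adapts the known bound for distributed summation~\cite{bno,css12}.

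\textbf{Origins of the Techniques.} Our hard distribution oscillates along a hidden direction, as in~\cite{dks,clwe}. That a kink makes a functional nearly as hard to estimate as its argument goes back to~\cite{lns}. Lemma~\ref{lem:fourier} is a continuous analogue of a Fourier estimate that Rao and Yehudayoff~\cite{ry} proved for the gap-Hamming problem, and we derive it from Beckner's inequality~\cite{beckner}. Inequality~\eqref{eq:chi} is a form of concurrent composition~\cite{vw}. The algorithm uses dyadic noise from continual counting~\cite{dnpr}, undisclosed per-record variables as in~\cite{hsu}, and random projection as in~\cite{arora}. It also uses the fact that noise affects a linear model only through its margins~\cite{jt}.

\subsection{Paper Organization}
Section~\ref{sec:alg} defines the problem and gives the protocol. Section~\ref{sec:theory} states the error bounds, and Section~\ref{sec:scen} evaluates them in three scenarios. Section~\ref{sec:conc} discusses what remains open. All proofs are in the appendices.

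\section{Forecasting from Distributed Private Data}\label{sec:alg}
\subsection{Setup}
Owner $\ell\in\{1,\dots,N\}$ holds a dataset $\D_\ell$ of $n_\ell$ records, and $n=\sum_\ell n_\ell$. Each record belongs to one owner, although different records may have equal features. A record consists of features $x\in\R^d$ with Euclidean norm $\|x\|\le1$ and a label $y=\pm1$. Only the product $a=yx$ enters the SVM, so we identify records with vectors $a_1,\dots,a_n$ in the unit ball. For $0<\lambda\le1$, the fitness cost and its optimal value are
\[
f(\theta):=\frac\lambda2\|\theta\|^2+\frac1n\sum_{i=1}^n\big(1-\ip{a_i}{\theta}\big)_+,
\qquad V:=\min_{\theta\in\R^d}f(\theta)=f(\theta^*).
\]
The normalization of~\cite{wu}, with regularizer $\frac12\|\theta\|^2$, corresponds to $\lambda=X^{-2}$ for feature vectors of norm at most $X$. We use no separate intercept. Since $f(0)=1$, we have $V\in[0,1]$ and $\|\theta^*\|\le\sqrt{2/\lambda}$.

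A \emph{protocol} runs for any finite number of rounds. In each round an owner sends a message that depends on its dataset, its own independent randomness, and the earlier messages. The \emph{transcript} $\Pi$ consists of all messages and all of the learner's randomness. Dataset sizes and budgets are public.

\begin{definition}[Differential Privacy]
A protocol is private if, for every $\ell$, replacing one record of $\D_\ell$ changes the probability of any set of transcripts by a factor of at most $e^{\epsilon_\ell}$.
\end{definition}

The \emph{minimax forecasting error} is
\[
\mathcal R:=\inf\ \sup_{\D_1,\dots,\D_N}\E\,|\hat V(\Pi)-V|,
\]
where the infimum is over private protocols and estimators $\hat V$.

\begin{remark}[Gain from Collaboration]
The gain over a public model $\theta$ of norm $O(1/\sqrt\lambda)$ is $f(\theta)-V$. One Laplace query to each owner estimates $f(\theta)$ with error $O(\tau/\sqrt\lambda)$. Forecasting the gain and forecasting $V$ are therefore equivalent, up to this error and a factor of two in the budgets.
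\end{remark}

\subsection{Algorithm}
Assume that $\tau\le\sqrt\lambda$. Let $T=2^J$ be the power of two in $[4/\tau^2,8/\tau^2)$, and let $L=J+1$. For $0\le j\le J$, split $\{1,\dots,T\}$ into consecutive \emph{level-$j$ blocks} of length $2^j$. Given a sequence $x_0,\dots,x_T$, let $x_t^j$ be its average over the level-$j$ block that precedes the block containing $t$. In the first block, let $x_t^j=x_0$. Thus $x^0_t=x_{t-1}$ and $x_t^J=x_0$. A \emph{step} on a convex set $\mathcal C$, with loss $\phi$ and weight $w$, is
\begin{equation}\label{eq:step}
x_t=\arg\min_{x\in\mathcal C}\Big\{\phi(x)+\frac w2\sum_{j=0}^J2^{-j}\|x-x_t^j\|^2\Big\}.
\end{equation}
Its \emph{movement} is $Q_t(x):=\sum_{j=0}^J2^{-j}\|x_t-x_t^j\|^2$.

Owners keep an undisclosed dual variable $\alpha_{i,t}\in[0,1]$ for each record, with $\alpha_{i,0}=0$. They decompose it as $\alpha_{i,t}=\sum_{j=0}^{J-1}\Delta^j_{i,t}$, where
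\[
\Delta^0_{i,t}:=\alpha_{i,t}-\alpha_{i,t}^1,\qquad
\Delta^j_{i,t}:=\alpha_{i,t}^j-\alpha_{i,t}^{j+1}\quad(1\le j<J).
\]
The term $\Delta^j_{i,t}$ is constant on level-$j$ blocks, so it needs only one report per block.

\begin{algorithm}[ht]
\caption{Forecasting the optimal SVM cost.}\label{alg}
\begin{algorithmic}[1]
\STATE Let $k=\min\{d,\lceil\sqrt\lambda/\tau\rceil\}$. If $k<d$, publish a $k\times d$ matrix $\Phi$ with independent $N(0,1/k)$ entries, and replace each $a_i$ by the projection of $\Phi a_i$ onto the unit ball.
\STATE Set $\bar\theta=0\in\R^k$ and $w=\lambda T/(2L)$.
\FOR{each of $L$ passes}
\STATE Set $\theta_0=\bar\theta$. For every record, set $\alpha_{i,0}=0$ and $w_i=1$.
\FOR{$t=1,\dots,T$}
\STATE The learner publishes $\theta_{t-1}$. Let $\hat u_{i,t}$ be $1-\ip{a_i}{\theta_{t-1}}$, clipped to $[-T,T]$.
\STATE Owners compute $\alpha_{i,t}$ by a step on $[0,1]$ with loss $-\hat u_{i,t}\alpha$ and weight $w_i$. They double $w_i$ once the total movement of $\alpha_i$ made with the current weight reaches $4L$.
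\STATE For each level $j<J$ at which a block starts at $t$, owner $\ell$ reports $-\frac1n\sum_{i\in\D_\ell}\Delta^j_{i,t}a_i$, adding to each coordinate independent Laplace noise of scale $28L^3\sqrt{kT/2^j}/(n\epsilon_\ell)$.
\STATE The learner adds the latest reports of all owners and levels to get $\hat g_t$. It computes $\theta_t$ by a step on $\R^k$ with loss $\frac\lambda2\|\theta\|^2+\ip{\hat g_t}{\theta}$ and weight $w$.
\ENDFOR
\STATE Set $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.
\ENDFOR
\STATE Owner $\ell$ reports $h_\ell=\frac1n\sum_{i\in\D_\ell}(1-\ip{a_i}{\bar\theta})_+$ plus Laplace noise of scale $2(1+\|\bar\theta\|)/(n\epsilon_\ell)$.
\STATE Output $\hat V=\sum_\ell h_\ell+\frac\lambda2(\|\bar\theta\|^2-M)$, clipped to $[0,1]$. Here $M$ is the value of $\E\|\bar\theta\|^2$ when all records are zero, which is a public constant.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
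Algorithm~\ref{alg} is private.
\end{theorem}
\begin{proof}See Appendix~\ref{app:privacy}.\end{proof}

\section{How Well the Outcome Can Be Predicted}\label{sec:theory}
Recall $\Psi$ and $p$ from~\eqref{eq:psi}. The upper bound places no condition on how the records and budgets are divided.

\begin{theorem}\label{thm:upper}
If $\tau\le\sqrt\lambda\le1$, then on all datasets Algorithm~\ref{alg} satisfies
\[
\E|\hat V-V|\le C\ln^8(2/\tau)\,\Psi(p),
\]
where $C$ is an absolute constant. If also $d\le\sqrt\lambda/\tau$, then $\E f(\bar\theta)-V\le C\ln^8(2/\tau)\,d^2\tau^2/\lambda$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The lower bound needs some balance between the owners, since a single owner is a curator. Let $\chi_\ell:=\epsilon_\ell^{-2}/\sum_{j}\epsilon_j^{-2}$ be the share of owner $\ell$ in~\eqref{eq:tau}.

\begin{assumption}\label{as:balance}
We have $\lambda\le1/16$ and, for a constant $B\ge1$ and all $\ell$,
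\[
\epsilon_\ell\le1,\qquad n_\ell\epsilon_\ell\ge1/\sqrt\lambda,\qquad \chi_\ell\le\min\{3/4,\ Bn_\ell/n\}.
\]
\end{assumption}

For $N\ge2$ owners with equal sizes and budgets, the last condition holds with $B=1$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:balance} hold, and put $p_-:=\min\{d,\sqrt\lambda\min_\ell n_\ell\epsilon_\ell\}$. Then
\[
\mathcal R\ge\frac{c\,\Psi(p_-)}{\ln^7(2p_-)}.
\]
If $p_-\ge p_0$, then every model $\hat\theta$ computed by a private protocol has worst-case excess cost $\E f(\hat\theta)-V\ge c\,p_-^2\tau^2/(\lambda\ln^4p_-)$. The positive constants $c$ and $p_0$ depend only on $B$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{as:balance} hold. Suppose that either (i) $N$ is fixed and the datasets have equal size, or (ii) $n_\ell\epsilon_\ell\ge d/\sqrt\lambda$ for all $\ell$. Then
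\[
\frac{c\,\Psi(p)}{\ln^7(2/\tau)}\le\mathcal R\le C\ln^8(2/\tau)\,\Psi(p),
\]
where $c>0$ depends only on $N$ in case (i) and only on $B$ in case (ii).
\end{corollary}
\begin{proof}
We have $\tau\le n^{-1}\sum_\ell\epsilon_\ell^{-1}\le1/\min_\ell n_\ell\epsilon_\ell\le\sqrt\lambda$. Hence Theorem~\ref{thm:upper} applies, and $p_-\le p\le1/\tau$. In case (ii), $p_-=p=d$. In case (i) we may take $B=N$, and $\min_\ell n_\ell\epsilon_\ell\ge1/(N\tau)$. Thus $p_-\ge p/N$ and $\Psi(p_-)\ge\Psi(p)/N^2$.
\end{proof}

\begin{remark}[Origin of the Threshold]
Ignoring logarithms, one group of owners can hide a linear term of size $\sigma=\sqrt p\,\tau$ per coordinate. It moves a typical margin by $\sigma/\lambda$. A second group probes this hidden vector with hinges in $r$ secret directions. Each direction takes a fraction $\sigma$ of the records and changes $V$ by $\sigma^2/\lambda$. The probes must not disclose the hidden vector, which requires $r\le p$. They must also fit in the datasets, which requires $r\le1/\sigma$. These two limits give the two terms in the minimum in~\eqref{eq:psi}, and they coincide at $p=\tau^{-2/3}$.
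\end{remark}

\section{Consequences for Collaboration}\label{sec:scen}
We evaluate the bounds under the hypotheses of Corollary~\ref{cor}(i), omitting constants and logarithmic factors.

\subsection{Growing Dimension}
If $\tau\le\lambda^{3/2}$, the forecasting error passes through four regimes.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Dimension & Forecasting error & Comparison\\ \hline
$d\le\lambda^{1/4}\tau^{-1/2}$ & $\tau/\sqrt\lambda$ & same as one scalar query\\
$\lambda^{1/4}\tau^{-1/2}\le d\le\tau^{-2/3}$ & $d^2\tau^2/\lambda$ & same as training\\
$\tau^{-2/3}\le d\le\sqrt\lambda/\tau$ & $\sqrt d\,\tau/\lambda$ & better than training\\
$d\ge\sqrt\lambda/\tau$ & $\sqrt\tau/\lambda^{3/4}$ & training has constant error\\ \hline
\end{tabular}
\end{center}

\subsection{Very Many Features}
When the dimension is unrestricted, a forecast with small error $\delta$ needs $1/\tau$ of order $\delta^{-2}\lambda^{-3/2}$, and this is sufficient. With a curator, $\delta^{-1}\lambda^{-1/2}$ is sufficient.

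\subsection{Two Banks with Weak Regularization}
Take two equally large owners with $\epsilon_1=\epsilon_2=1$. For $\lambda=n^{-1/2}$ and $d\ge n^{3/4}$, their optimal error is $n^{-1/8}$, while a curator attains $n^{-3/4}$. For $\lambda=n^{-2/3}$ and $d\ge n^{2/3}$, a curator attains $n^{-2/3}$, while the two owners cannot improve on a fixed guess by more than a polylogarithmic factor.

\section{Discussions, Conclusions, and Future Research}\label{sec:conc}
The quantity $\tau$ of~\cite{wu} governs forecasting as well as training. In the settings of Corollary~\ref{cor}, the single number $V$ costs at least as much privacy as the whole model, up to logarithms, until $p$ reaches $\tau^{-2/3}$. Owners who need a cheaper worst-case guarantee in this range must change the model of trust, for example by using cryptography, or relax the privacy definition. Our results are asymptotic, and the constants are not intended for numerical prediction. Several questions remain open.
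\begin{itemize}
\item When $N$ grows and $d>\sqrt\lambda\min_\ell n_\ell\epsilon_\ell$, our bounds can differ by a power of $N$. We also do not determine the rate when one owner dominates~\eqref{eq:tau}.
\item The lower bound uses pure DP. We make no claim about $(\epsilon,\delta)$-DP.
\item The hard instance relies on the kink of the hinge loss. Logistic regression may be easier to forecast.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{wu} N. Wu, F. Farokhi, D. Smith, and M. A. Kaafar, ``The value of collaboration in convex machine learning with differential privacy,'' \emph{IEEE S\&P}, 2020. arXiv:1906.09679.
\bibitem{haghifam} M. Haghifam, K. K. Patel, A. Blum, G. Fanti, and J. Ziani, ``Should we combine our data? Algorithms and limits for privately assessing data sharing,'' arXiv:2611.03599, 2026.
\bibitem{asghar} H. J. Asghar, Z. Lu, Z. Zhao, and D. Kaafar, ``Practical, private assurance of the value of collaboration via fully homomorphic encryption,'' \emph{PoPETs}, 2025.
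\bibitem{kovacevic} F. Kova\v{c}evi\'c, E. Cyffers, S. Sarao Mannelli, and M. Mondelli, ``High-dimensional asymptotics and dataset selection for private transfer learning,'' arXiv:2610.02578, 2026.
\bibitem{kong} W. Kong and G. Valiant, ``Estimating learnability in the sublinear data regime,'' \emph{NeurIPS}, 2018.
\bibitem{brown} G. Brown, E. Linder, M. Majid, and V. Singhal, ``Privately estimating monotone statistics in polynomial time,'' arXiv:2605.27912, 2026.
\bibitem{edmonds} A. Edmonds, A. Nikolov, and T. Pitassi, ``On learning and refutation in noninteractive local differential privacy,'' \emph{NeurIPS}, 2022.
\bibitem{bst} R. Bassily, A. Smith, and A. Thakurta, ``Private empirical risk minimization: Efficient algorithms and tight error bounds,'' \emph{FOCS}, 2014.
\bibitem{lowy} A. Lowy and M. Razaviyayn, ``Private federated learning without a trusted server: Optimal algorithms for convex losses,'' \emph{ICLR}, 2023.
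\bibitem{gao} C. Gao, A. Lowy, X. Zhou, and S. J. Wright, ``Private heterogeneous federated learning without a trusted server revisited,'' \emph{ICML}, 2024.
\bibitem{mcgregor} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, ``The limits of two-party differential privacy,'' \emph{FOCS}, 2010.
\bibitem{chen} L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi, ``On distributed differential privacy and counting distinct elements,'' \emph{ITCS}, 2021.
\bibitem{bno} A. Beimel, K. Nissim, and E. Omri, ``Distributed private data analysis: Simultaneously solving how and what,'' \emph{CRYPTO}, 2008.
\bibitem{css12} T.-H. H. Chan, E. Shi, and D. Song, ``Optimal lower bound for differentially private multi-party aggregation,'' \emph{ESA}, 2012.
\bibitem{dks} I. Diakonikolas, D. Kane, and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' \emph{FOCS}, 2017.
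\bibitem{clwe} J. Bruna, O. Regev, M. J. Song, and Y. Tang, ``Continuous LWE,'' \emph{STOC}, 2021.
\bibitem{lns} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Relat. Fields}, vol.~113, 1999.
\bibitem{ry} A. Rao and A. Yehudayoff, ``Anticoncentration and the exact gap-Hamming problem,'' \emph{SIAM J. Discrete Math.}, vol.~36, 2022.
\bibitem{beckner} W. Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol.~102, 1975.
\bibitem{vw} S. Vadhan and T. Wang, ``Concurrent composition of differential privacy,'' \emph{TCC}, 2021.
\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi, and G. Rothblum, ``Differential privacy under continual observation,'' \emph{STOC}, 2010.
\bibitem{hsu} J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, ``Jointly private convex programming,'' \emph{SODA}, 2016.
\bibitem{arora} R. Arora, R. Bassily, C. Guzm\'an, M. Menart, and E. Ullah, ``Differentially private generalized linear models revisited,'' \emph{NeurIPS}, 2022.
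\bibitem{jt} P. Jain and A. Thakurta, ``(Near) dimension independent risk bounds for differentially private learning,'' \emph{ICML}, 2014.
\bibitem{dct} A. Dembo, T. Cover, and J. Thomas, ``Information theoretic inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
\begin{lemma}\label{lem:step}
Let $x_0\in\mathcal C$, and let $x_1,\dots,x_T$ be produced by~\eqref{eq:step} with convex losses $\phi_t$. If the weight equals $w$ throughout an interval $I$, then for all $x\in\mathcal C$,
\[
\sum_{t\in I}\big(\phi_t(x_t)-\phi_t(x)\big)\le\frac w2\Big(LD^2-\sum_{t\in I}Q_t\Big),
\]
where $Q_t$ is the movement of step $t$ and $D$ is the diameter of $\mathcal C$. If $I$ starts at $1$, we may take $D=\|x_0-x\|$.
\end{lemma}
\begin{proof}
Put $\delta_t=\|x_t-x\|^2$. Strong convexity of~\eqref{eq:step} and Jensen's inequality $\|x_t^j-x\|^2\le\delta_t^j$ give
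\[
\phi_t(x_t)-\phi_t(x)\le\frac w2\Big(\sum_{j=0}^J2^{-j}(\delta^j_t-\delta_t)-Q_t\Big).
\]
Fix $j$, and write $s=q2^j+r$ with $0\le r<2^j$. Let $\bar\delta_q$ be the average of $\delta$ on the $q$th level-$j$ block, with $\bar\delta_0=\delta_0$. By telescoping,
\[
\sum_{t=1}^s2^{-j}(\delta_t^j-\delta_t)=\delta_0-\Big[(1-r2^{-j})\bar\delta_q+2^{-j}\sum_{t=s-r+1}^s\delta_t\Big].
\]
The bracket is a convex combination of $\delta_0,\dots,\delta_s$. Hence the sum over $I$ is at most $D^2$ in both cases. Now add the $L$ levels.
\end{proof}

\begin{lemma}\label{lem:dual}
In each pass, for every transcript, every record $i$, and every $\alpha\in[0,1]$,
\[
\sum_t(\alpha-\alpha_{i,t})\hat u_{i,t}\le L,\qquad\sum_tQ_t(\alpha_i)\le12L^2 .
\]
\end{lemma}
\begin{proof}
Suppose that $w_i$ is doubled $q$ times. By Lemma~\ref{lem:step}, a completed interval with weight $2^s$ contributes at most $-\frac32L2^s$ to the first sum. The final interval contributes at most $\frac12L2^q$. The first sum is therefore at most $L(\frac32-2^q)\le L$. It is also at least $-T^2$, so $q\le2J+1$. Each step has movement at most $2$, so the second sum is at most $(q+1)(4L+2)\le12L^2$.
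\end{proof}

Fix a transcript. It determines all the $\theta_t$, so each $\alpha_{i,t}$ depends on the data only through $a_i$. The triangle inequality gives $(\Delta^j_{i,t})^2\le2^{j+2}Q_t(\alpha_i)$. By Cauchy--Schwarz and Lemma~\ref{lem:dual}, the sum of $|\Delta^j_{i,t}|$ over the level-$j$ blocks of one pass is
\[
2^{-j}\sum_t|\Delta_{i,t}^j|\le2^{-j}\sqrt{T\cdot2^{j+2}\cdot12L^2}\le7L\sqrt{T/2^j}.
\]
Since $\|a_i\|_1\le\sqrt k$, replacing one record of owner $\ell$ shifts the centers of these reports by at most $14L\sqrt{kT/2^j}/n$ in total $\ell_1$ norm. The product of their Laplace densities changes by a factor of at most $e^{\epsilon_\ell/(2L^2)}$. There are at most $L^2$ pairs of a pass and a level. The last report has sensitivity $(1+\|\bar\theta\|)/n$ and contributes a factor of at most $e^{\epsilon_\ell/2}$. The density of the transcript thus changes by a factor of at most $e^{\epsilon_\ell}$.\hfill$\square$

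\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Until the last subsection, $f$, $V$, and $\theta^*$ refer to the $k$-dimensional records obtained in line~1. Note that $k\le2p$ and $k\tau\le2\sqrt\lambda$.

\subsection{Separating the Noise}
We have $\hat g_t=g_t+\zeta_t$, where $g_t=-\frac1n\sum_i\alpha_{i,t}a_i$ and $\zeta_t=\sum_{j<J}\zeta_{j,t}$. Here $\zeta_{j,t}$ is the total noise in the current level-$j$ reports. It satisfies
\[
\E\|\zeta_{j,t}\|^2=\nu^2T/2^j,\qquad\nu:=28\sqrt2\,L^3k\tau .
\]
The learner's step is linear:
\begin{equation}\label{eq:linear}
\Big(\lambda+w\sum_j2^{-j}\Big)\theta_t=w\sum_j2^{-j}\theta_t^j-\hat g_t .
\end{equation}
So is the averaging between passes. Thus $\theta_t=\theta'_t+\xi_t$, where $\theta'$ and $\xi$ start at zero in the first pass and follow the same recursion with inputs $g_t$ and $\zeta_t$, respectively. The vector $\xi_t$ does not depend on the data. Its coordinates are independent and identically distributed linear combinations of independent Laplace variables. By~\eqref{eq:linear}, $\lambda\theta_t'$ is a convex combination of $-g_t$ and earlier values of $\lambda\theta'$. By induction,
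\begin{equation}\label{eq:zono}
\lambda\theta_t'\in\Big\{\frac1n\sum_i\beta_ia_i:\ \beta\in[0,1]^n\Big\}.
\end{equation}
In particular, $|1-\ip{a_i}{\theta'_t}|\le2/\lambda\le T/2$.

Let $(x_t)$ be either $(\theta_t)$ or $(\xi_t)$, and let $x^*$ be a fixed vector. The noise $\zeta_{j,t}$ is centered and is drawn after $x_t^j$ is determined. Young's inequality therefore gives
\begin{equation}\label{eq:noise}
\E\sum_t\ip{\zeta_t}{x^*-x_t}=\E\sum_{t}\sum_{j<J}\ip{\zeta_{j,t}}{x_t^j-x_t}\le\frac w4\E\sum_tQ_t(x)+\frac{LT^2\nu^2}{w}.
\end{equation}
Apply Lemma~\ref{lem:step} to $\xi$ with comparison point $0$, and use~\eqref{eq:noise} and $w=\lambda T/(2L)$. This yields
\[
\frac1T\sum_{t=1}^T\E\|\xi_t\|^2\le\frac12\E\|\xi_0\|^2+\frac{4L^2\nu^2}{\lambda^2}.
\]
By induction over the passes, the left side, $\E\|\xi_0\|^2$, and $\E\|\bar\xi\|^2$ are all at most $k\eta^2$, where
\[
\eta:=\sqrt{8/k}\,L\nu/\lambda=O(L^4\sqrt k\,\tau/\lambda).
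\]
Because the coordinates are centered, independent, and identically distributed,
\begin{equation}\label{eq:margin}
\frac1T\sum_{t=1}^T\E\ip{a_i}{\xi_{t-1}}^2\le2\eta^2,\qquad\E\ip{a_i}{\bar\xi}^2\le\eta^2 .
\end{equation}

\subsection{Two Convergence Bounds}
Let $\mathcal L(\theta,\alpha)=\frac\lambda2\|\theta\|^2+\frac1n\sum_i\alpha_i(1-\ip{a_i}\theta)$, so that $f(\theta)=\max_{\alpha\in[0,1]^n}\mathcal L(\theta,\alpha)$. For any sequence $(x_t)$ with average $\bar x$, convexity gives $T(f(\bar x)-V)\le\max_\alpha\sum_t[\mathcal L(x_t,\alpha)-\mathcal L(\theta^*,\alpha_t)]$. Add and subtract $\mathcal L(x_t,\alpha_t)$, and use Lemma~\ref{lem:dual}:
\begin{equation}\label{eq:gap}
T(f(\bar x)-V)\le L+\frac1n\sum_{i,t}\big|\hat u_{i,t}-1+\ip{a_i}{x_t}\big|
+\sum_t\Big[\frac\lambda2\|x_t\|^2-\frac\lambda2\|\theta^*\|^2+\ip{g_t}{x_t-\theta^*}\Big].
\end{equation}
We also use the elementary bounds
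\[
\|x_t-x_{t-1}\|\le\frac w4Q_t(x)+\frac1w,\qquad
\frac{wL}{2T}\|x_0-\theta^*\|^2\le\frac{f(x_0)-V}2,\qquad
\frac LT+\frac1w\le\frac{L\tau^2}\lambda .
\]

First take $x_t=\theta_t$. Clipping changes a margin by at most $(|\ip{a_i}{\xi_{t-1}}|-T/2)_+\le\ip{a_i}{\xi_{t-1}}^2/T$. The absolute value in~\eqref{eq:gap} is at most this quantity plus $\|\theta_t-\theta_{t-1}\|$. Lemma~\ref{lem:step} and~\eqref{eq:noise} bound the last sum in~\eqref{eq:gap}. The movement terms cancel, leaving
\[
\E f(\bar\theta)-V\le\frac{\E f(\theta_0)-V}2+\frac{L\tau^2}\lambda+\frac{2\eta^2}T+\frac{2L^2\nu^2}\lambda .
\]
Next take $x_t=\theta_t'$. The margins of $\theta'$ lie in the clipping interval, so the absolute value in~\eqref{eq:gap} is at most $|\ip{a_i}{\xi_{t-1}}|+\|\theta_t'-\theta_{t-1}'\|$. Lemma~\ref{lem:step} bounds the last sum directly, and
\[
\E f(\bar\theta')-V\le\frac{\E f(\theta'_0)-V}2+\frac{L\tau^2}\lambda+\sqrt2\,\eta .
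\]
The initial gap is at most $1$, and $2^{-L}\le1/T\le\tau^2\le\lambda$. After $L$ passes, therefore,
\begin{equation}\label{eq:two}
\E f(\bar\theta)-V=O(L^8k^2\tau^2/\lambda),\qquad\E f(\bar\theta')-V=O(\eta).
\end{equation}
Since $L=O(\ln(2/\tau))$, the first bound proves the training claim.

\subsection{Error of the Forecast}
By~\eqref{eq:two}, $\E\|\bar\theta\|\le\sqrt{2\E f(\bar\theta)/\lambda}=O(L^4/\sqrt\lambda)$. The noise in the last reports thus contributes $O(L^4\tau/\sqrt\lambda)$. It remains to bound $\E|e|$, where $e:=f(\bar\theta)-\frac\lambda2M-V$ and $M=\E\|\bar\xi\|^2\le k\eta^2$.

The first bound in~\eqref{eq:two} gives $\E|e|=O(L^8k^2\tau^2/\lambda)$. For a second bound, expand $f(\bar\theta'+\bar\xi)$. The hinge terms change by at most $\frac1n\sum_i|\ip{a_i}{\bar\xi}|$. By~\eqref{eq:zono}, the same quantity bounds $|\lambda\ip{\bar\theta'}{\bar\xi}|$. Hence
\[
|e|\le f(\bar\theta')-V+\frac2n\sum_i|\ip{a_i}{\bar\xi}|+\frac\lambda2\big|\|\bar\xi\|^2-M\big| .
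\]
Each coordinate of $\bar\xi$ has variance at most $\eta^2$ and kurtosis at most $6$, so $\mathrm{Var}\|\bar\xi\|^2\le5k\eta^4$. By~\eqref{eq:margin},~\eqref{eq:two}, and $k\tau\le2$,
\[
\E|e|=O(\eta+\lambda\sqrt k\,\eta^2)=O(L^8\sqrt k\,\tau/\lambda).
\]
The error for the $k$-dimensional records is therefore $O(L^8\Psi(p))$.

\subsection{Random Projection}
Suppose that $k<d$, so that $p=\sqrt\lambda/\tau\le k$. Now let $V$ and $\theta^*$ refer to the original records, and let $V_\Phi$ be the optimal cost for the vectors $\Phi a_i$. We use $\E|\ip{\Phi u}{\Phi v}-\ip uv|\le\sqrt{2/k}\,\|u\|\|v\|$, which follows from a variance calculation.

Evaluating the projected cost at $\Phi\theta^*$ gives $\E(V_\Phi-V)_+=O(1/\sqrt{\lambda k})$. By SVM duality,
\[
V=\max_{\alpha\in[0,1]^n}\Big\{\frac1n\sum_i\alpha_i-\frac1{2\lambda}\Big\|\frac1n\sum_i\alpha_ia_i\Big\|^2\Big\},
\]
and a maximizer satisfies $\frac1n\sum_i\alpha_ia_i=\lambda\theta^*$. Using it in the projected dual gives $V-V_\Phi\le\frac\lambda2|\|\Phi\theta^*\|^2-\|\theta^*\|^2|$, whose mean is $O(1/\sqrt k)$. All minimizers have norm at most $\sqrt{2/\lambda}$. So projecting the vectors $\Phi a_i$ onto the unit ball changes the optimal cost by at most $\sqrt{2/\lambda}\,\frac1n\sum_i(\|\Phi a_i\|-1)_+$, whose mean is $O(1/\sqrt{\lambda k})$.

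Line~1 thus adds error $O(1/\sqrt{\lambda p})=O(\sqrt p\,\tau/\lambda)$. The total error is also at most $1=p^2\tau^2/\lambda$, since $\hat V,V\in[0,1]$. This proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Grouping the message probabilities by sender gives the standard product form of the transcript law,
\begin{equation}\label{eq:rect}
P(dz\mid\D_1,\dots,\D_N)=\prod_\ell\Lambda_\ell(z,\D_\ell)\,P_\circ(dz).
\end{equation}
Here $P_\circ$ is the law on fixed reference datasets. By privacy, replacing one record changes $\Lambda_\ell$ by a factor of at most $e^{\epsilon_\ell}$, for almost every $z$. We use nothing else about the protocol. Assumption~\ref{as:balance} gives $p_-\ge1$ and
\begin{equation}\label{eq:facts}
1/\epsilon_\ell\le\sqrt\lambda\,n_\ell/p_-,\qquad p_-\le n_\ell/4,\qquad 1/n\le\tau\le\sqrt\lambda/p_- .
\end{equation}

\subsection{Anchors and the Scalar Term}
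Put $\beta=2\sqrt\lambda\le1/2$ and write $\theta=(x/\beta,\vartheta)$ with $x\in\R$. Call the record $(\beta,0)$ an \emph{anchor}. In our instances, all unspecified records are anchors, and they make up a fraction $\pi_0\ge1/2$ of the data. The anchors and the first coordinate of the regularizer contribute
\[
x^2/8+\pi_0(1-x)_+\ge1/8+|x-1|/4,
\]
with equality at $x=1$. So if the contribution of the other records to $f$ is $\frac18$-Lipschitz in $x$, the minimizer has $x=1$.

Give owner $\ell$ a total of $k_\ell=\lfloor1/\epsilon_\ell\rfloor\le\sqrt\lambda\,n_\ell$ copies of $(-s_\ell/4,0)$, where the $s_\ell\in\{0,1\}$ are independent fair bits. Their contribution has Lipschitz constant at most $\sqrt\lambda/(4\beta)=1/8$. Hence $V$ equals a constant plus $\sum_\ell k_\ell s_\ell/(8n\sqrt\lambda)$.

By~\eqref{eq:rect}, the bits are independent given $\Pi$, with odds in $[1/e,e]$. Let $s'$ be a conditionally independent copy of $s$, with optimal cost $V'$. Given $\Pi$, the differences $s_\ell-s_\ell'$ are independent and symmetric, and each is nonzero with probability at least $1/3$. The inequalities of Khintchine and Jensen give
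\[
2\E|\hat V-V|\ge\E|V-V'|\ge\frac{(\sum_\ell k_\ell^2)^{1/2}}{24\sqrt2\,n\sqrt\lambda}\ge\frac{\tau}{48\sqrt{2\lambda}} .
\]
This proves the first term. By~\eqref{eq:facts}, $\Psi(p_-)\le(1+p_-)\tau/\sqrt\lambda$, so it also proves the theorem for bounded $p_-$. From now on $p_-$ is large. Asymptotic notation refers to $p_-\to\infty$ and is uniform in all parameters except $B$.

\subsection{A Fourier Estimate}
\begin{lemma}\label{lem:fourier}
Let $F,G:\R^m\to[0,e^{3m}]$ have integrals at most one, and let $0<s\le1$. With $C_0=4\pi^2e^{15}$,
\[
\Big|\iint F(x)G(y)\cos(s\ip xy)\,dx\,dy\Big|\le e^{-s^2m/C_0}.
\]
\end{lemma}
\begin{proof}
Let $q=C_0/s^2\ge2$, $q'=q/(q-1)$, and $\hat F(y)=\int F(x)e^{2\pi\mathrm i\ip xy}dx$. Beckner's inequality~\cite{beckner} states that $\|\hat F\|_q\le((q')^{1/q'}/q^{1/q})^{m/2}\|F\|_{q'}$. We have $(q')^{q-1}\le e$ and $\|F\|_{q'}^q\le\|F\|_\infty$, so $\|\hat F\|_q^q\le(e/q)^{m/2}e^{3m}$. By H\"older's inequality, the $q$th power of the left side in the lemma is at most
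\[
\int G(y)\Big|\hat F\Big(\frac{sy}{2\pi}\Big)\Big|^qdy\le e^{6m}\Big(\frac{4\pi^2e}{s^2q}\Big)^{m/2}=e^{-m}.\qedhere
\]
\end{proof}

\subsection{Two Distributions on Datasets}
Split the owners into groups $\mathcal A$ and $\mathcal B$ whose shares $\chi_\ell$ each total at least $1/4$. If one owner has share at least $1/4$, it can form $\mathcal A$ alone. Otherwise, add owners to $\mathcal A$ until its share first reaches $1/4$. Let
\[
m=\lfloor p_-/100\rfloor,\qquad\gamma=1/\ln^2m,\qquad\omega=\sqrt{2C_0\ln m}.
\]
We use $m+1\le d$ coordinates, so $\vartheta\in\R^m$. For $y\in\R^m$, let $\tilde y=y$ if $\|y\|\le2\sqrt m$, and let $\tilde y=0$ otherwise.

\emph{Group $\mathcal A$.} Owner $\ell$ receives an independent $s_\ell\sim N(0,I_m)$. It holds $k_\ell=\lfloor\gamma m/\epsilon_\ell\rfloor$ copies of $(-\frac12,\tilde s_\ell/(4\sqrt m))$. By~\eqref{eq:facts}, $k_\ell\le\sqrt\lambda\,n_\ell/100$. Define
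\[
K=\Big(\sum_{\mathcal A}k_\ell^2\Big)^{1/2}\in\Big[\frac{\gamma mn\tau}4,\ \gamma mn\tau\Big],\qquad
S=\frac1K\sum_{\mathcal A}k_\ell s_\ell,\qquad S'=\frac1K\sum_{\mathcal A}k_\ell\tilde s_\ell .
\]
Then $S\sim N(0,I_m)$.

\emph{Group $\mathcal B$.} Let $\chi_{\mathcal B}=\sum_{\mathcal B}\chi_\ell$, and put
\[
W=\frac{\gamma K}{\sqrt m},\qquad r=\Big\lfloor\min\Big\{m,\frac n{100BW}\Big\}\Big\rfloor,\qquad q_\ell=\frac{W\chi_\ell}{\chi_{\mathcal B}} .
\]
The group shares vectors $b_1,\dots,b_r\in\R^m$. For each $j$, owner $\ell$ holds $\lfloor q_\ell\rfloor$ copies of the \emph{probe} $(\beta,-\tilde b_j/(4\sqrt m))$. With probability $q_\ell-\lfloor q_\ell\rfloor$, decided by an independent coin, it holds one more copy in place of an anchor. The total number $W_j$ of copies of probe $j$ has mean $W$. Owner $\ell$ reserves at most $r+rq_\ell\le n_\ell/400+n_\ell/25\le n_\ell/20$ positions for probes. All records lie in the unit ball. From~\eqref{eq:facts} and $\chi_\ell\epsilon_\ell^2=(n\tau)^{-2}$ we get
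\begin{equation}\label{eq:params}
W\ge\frac{\gamma^2\sqrt m}4,\qquad r=\Omega\Big(\frac{\sqrt m}{\gamma^2}\Big),\qquad
\sum_{\mathcal B}(3q_\ell\epsilon_\ell)^2=\frac{9W^2}{(n\tau)^2\chi_{\mathcal B}}\le36\gamma^4m\le m .
\end{equation}

\emph{The two laws.} Define
\[
u_j=\frac{\ip S{b_j}}{\sqrt m},\qquad\mu=e^{-\omega^2\|S\|^2/(2m)},\qquad c_j=\frac{\cos(\omega u_j)-\mu}2\in[-1,1].
\]
Under $P_0$, the $b_j$ are independent standard Gaussian vectors, independent of the $s_\ell$. Then $\E_0[c_j\mid S]=0$. For $j\le r$, let $P_j$ be the joint law of data and transcript with density $\prod_{i\le j}(1+c_i)$ relative to $P_0$. Under every $P_j$, the $s_\ell$ and the coins keep their original laws, and the $b_i$ are independent given $S$. We show that $P_0$ and $P_r$ give nearly the same transcripts but different optimal costs.

\subsection{The Transcripts Are Close}
\emph{Step 1: $S$ stays hidden.} Let $\varphi\le1$ be the standard Gaussian density on $\R^m$. By~\eqref{eq:rect}, under $P_0$ the $s_\ell$ are independent given $\Pi$. Their conditional densities are at most $e^{k_\ell\epsilon_\ell}\varphi$, so $I(s_\ell;\Pi)\le\gamma m$.

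The entropy power inequality~\cite{dct} states that $h(\sum t_\ell X_\ell)\ge\sum t_\ell^2h(X_\ell)$ whenever $\sum t_\ell^2=1$ and the $X_\ell$ are independent vectors with densities and finite variance. Apply it given $\Pi$, with $t_\ell=k_\ell/K$. Since $S$ and each $s_\ell$ are standard Gaussian, we obtain $I(S;\Pi)\le\gamma m$.

Let $\rho_\Pi$ be the density of $S$ given $\Pi$ under $P_0$. The variable $\ln(\rho_\Pi(S)/\varphi(S))$ has mean at most $\gamma m$, and its negative part has mean at most $1$. By Markov's inequality and concentration of $\|S\|$, the event
\[
\mathcal G=\{\rho_\Pi(S)\le e^m,\ \|S\|^2\ge m/2\}
\]
has probability $1-o(1)$ under $P_0$.

\emph{Step 2: each $b_j$ stays hidden.} Fix the $s_\ell$ and $b_{-j}=(b_i)_{i\ne j}$. Let $\mathsf P_b$ be the transcript law when $b_j=b$, averaged over the coins. By~\eqref{eq:rect}, $d\mathsf P_b/d\mathsf P_{b'}=\prod_{\mathcal B}R_\ell$, where $R_\ell$ is the ratio of the averaged factors of owner $\ell$.

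A copy that is present with probability $t$ multiplies such a factor by a number between $1-t+te^{-\epsilon_\ell}\ge e^{-t\epsilon_\ell}$ and $1-t+te^{\epsilon_\ell}\le e^{2t\epsilon_\ell}$. Hence $|\ln R_\ell|\le y_\ell:=3q_\ell\epsilon_\ell$, which implies $R_\ell^2\le2R_\ell\cosh y_\ell-1$. For every $I\subseteq\mathcal B$, the product $\prod_IR_\ell$ has mean one under $\mathsf P_{b'}$. Indeed, it is the likelihood ratio for giving $b$ to the owners in $I$ and $b'$ to the others. Expanding the product and using~\eqref{eq:params},
\begin{equation}\label{eq:chi}
\int\Big(\frac{d\mathsf P_b}{d\mathsf P_{b'}}\Big)^2d\mathsf P_{b'}\le\prod_{\mathcal B}(2\cosh y_\ell-1)\le e^{\sum y_\ell^2}\le e^m .
\end{equation}
By convexity, the same bound holds with $\mathsf P_{b'}$ replaced by $\bar{\mathsf P}=\int\mathsf P_{b'}\varphi(b')\,db'$.

Now work under $P_{j-1}$, where $b_j$ is standard Gaussian and independent of the $s_\ell$ and $b_{-j}$. Let $\varrho$ be the density of $b_j$ given $(\Pi,b_{-j})$. By~\eqref{eq:rect}, conditioning also on the $s_\ell$ does not change it. Bayes' rule gives $\varrho(b_j)/\varphi(b_j)=(d\mathsf P_{b_j}/d\bar{\mathsf P})(\Pi)$, which has mean at most $e^m$ by~\eqref{eq:chi}. Therefore
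\begin{equation}\label{eq:bhid}
P_{j-1}\{\varrho(b_j)>e^{3m}\}\le e^{-2m}.
\end{equation}

\emph{Step 3: changing one probe at a time.} Define the measure $\mathsf Q_j(E)=P_j(\mathcal G\cap\{\Pi\in E\})$. In total variation norm,
\[
\|\mathsf Q_j-\mathsf Q_{j-1}\|\le\E_{j-1}\big|\E_{j-1}[\mathbf 1_{\mathcal G}\,c_j\mid\Pi,b_{-j}]\big| .
\]
By~\eqref{eq:rect}, under $P_{j-1}$ the vectors $S$ and $b_j$ are independent given $(\Pi,b_{-j})$. The conditional density of $S$ is $\rho_\Pi\prod_{i<j}(1+c_i)/Z$, where $Z=\E_0[\prod_{i<j}(1+c_i)\mid\Pi,b_{-j}]$. We have
\[
P_{j-1}\{Z<e^{-m}\}=\E_0[Z\,\mathbf 1\{Z<e^{-m}\}]\le e^{-m}.
\]
When $Z\ge e^{-m}$, this density is at most $e^m2^re^m\le e^{3m}$ on $\mathcal G$. Let $F$ be its restriction to $\mathcal G$, and let $G=\varrho\,\mathbf 1\{\varrho\le e^{3m}\}$. Lemma~\ref{lem:fourier} with $s=\omega/\sqrt m$ bounds the cosine term for $F$ and $G$ by $m^{-2}$. On $\mathcal G$ we also have $\mu\le e^{-\omega^2/4}\le m^{-2}$. Together with~\eqref{eq:bhid}, this shows that $\|\mathsf Q_j-\mathsf Q_{j-1}\|=O(m^{-2})$.

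Summing over $j\le r\le m$ and using Step~1, we get, for every set $E$ of transcripts,
\begin{equation}\label{eq:tv}
P_r\{\Pi\in E\}\ge\mathsf Q_r(E)\ge\mathsf Q_0(E)-o(1)\ge P_0\{\Pi\in E\}-o(1).
\end{equation}

\subsection{The Optimal Costs Are Separated}
The records other than anchors contribute a function whose Lipschitz constant in $x$ is at most $\frac{\sqrt\lambda}{100}\cdot\frac1{2\beta}+\frac1{20}<\frac18$. So we may set $x=1$. A record of group $\mathcal A$ then has loss
\begin{equation}\label{eq:tilt}
\Big(1+\frac1{4\sqrt\lambda}-\frac{\ip{\tilde s_\ell}\vartheta}{4\sqrt m}\Big)_+ .
\end{equation}
Dropping the positive part in~\eqref{eq:tilt} gives a function $f_-\le f$. Put $\sigma=K/(4n\sqrt m)$ and $\vartheta=\sigma v/\lambda$. Up to a deterministic constant, $f_-$ equals $(\sigma^2/\lambda)\,U(v)$, where
\[
U(v)=\frac12\|v\|^2-\ip{S'}v+H(v),\qquad H(v)=\gamma\sum_{j=1}^r\frac{W_j}W\Big(\frac{\ip{\tilde b_j}v}{\sqrt m}\Big)_+ .
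\]
Under both $P_0$ and $P_r$, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item $|\|S\|^2-m|\le\sqrt{m\ln m}$, by Chebyshev's inequality.
\item $\|S'-S\|\le1$. Indeed, independence and symmetry give $\E\|S'-S\|^2=\E\|\tilde s_\ell-s_\ell\|^2=o(1)$.
\item $\tilde b_j=b_j$ for all $j$, since each $b_j$ has density at most $2\varphi$.
\item The matrix with rows $b_j$ has operator norm at most $4\sqrt m$. This fails with probability at most $e^{-2m}$ under $P_0$, and $dP_r/dP_0\le2^m$.
\item $|W_j/W-1|\le\gamma$ for all $j$, by~\eqref{eq:params} and the Chernoff bound.
\item $\sum_j(u_j)_+\le r$, by~\eqref{eq:sum} below.
\end{enumerate}
On these events $H$ is $8\gamma\sqrt r$-Lipschitz. The minimizer $v^*$ of $U$ thus satisfies $\|v^*-S'\|\le8\gamma\sqrt r$, and so $\|v^*\|\le2\sqrt m$. The corresponding $\vartheta$ has norm at most $K/(2n\lambda)\le1/(200\sqrt\lambda)$. The argument in~\eqref{eq:tilt} is positive there, so this point also minimizes $f$. Moreover, $\min U$ is within $32\gamma^2r$ of $-\frac12\|S'\|^2+H(S')$. Hence
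\begin{equation}\label{eq:value}
\min U=-\frac m2+\gamma\sum_j(u_j)_++O\big(\sqrt{m\ln m}+\gamma^2r\big).
\end{equation}
By~\eqref{eq:params}, $\gamma r/\omega^2=\Omega(\sqrt m\ln m)$. Since also $\gamma\omega^2=o(1)$, the remainder is $o(\gamma r/\omega^2)$.

Given $S$, the $u_j$ are independent. Under $P_0$ they have the centered Gaussian density $\psi$ of variance $\|S\|^2/m$. Under $P_r$ their density is $\psi(u)(1+(\cos\omega u-\mu)/2)$. On event 1, the variance is $1+O(\sqrt{\ln m/m})$ and $\mu\le m^{-2}$. Three integrations by parts give
\[
\int_0^\infty u\,\psi(u)\cos(\omega u)\,du=-\frac{\psi(0)}{\omega^2}+O(\omega^{-3}).
\]
Since $\sqrt r=o(r/\omega^2)$, Chebyshev's inequality shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:sum}
\sum_j(u_j)_+=\frac r{\sqrt{2\pi}}\Big(1-\frac{\iota+o(1)}{2\omega^2}\Big),
\end{equation}
where $\iota=0$ under $P_0$ and $\iota=1$ under $P_r$.

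By~\eqref{eq:value} and~\eqref{eq:sum}, there is a deterministic $V_0$ such that $V=V_0-(\iota+o(1))\delta$ with probability $1-o(1)$, where $\delta=\sigma^2\gamma r/(2\sqrt{2\pi}\,\lambda\omega^2)$. We have $\sigma=\Theta(\gamma\sqrt m\,\tau)$ and $r=\Theta(\min\{m,1/(\gamma^2\sqrt m\,\tau)\})$, so
\[
\delta=\Omega\Big(\frac{\min\{m^2\tau^2,\ \sqrt m\,\tau\}}{\lambda\ln^7m}\Big).
\]

\subsection{Conclusion of the Proof}
Let $E=\{\hat V\ge V_0-\delta/2\}$. By~\eqref{eq:tv}, either $P_0(E)\le1/2$ or $P_r(E)\ge1/2-o(1)$. Under one of the two laws, then, $|\hat V-V|\ge\delta/3$ with probability at least $1/3$. Thus $\mathcal R\ge\delta/9$. Together with the scalar term, this proves the forecasting bound.

For training, let $\hat v$ be the vector that corresponds to $\hat\theta$ under $\vartheta=\sigma v/\lambda$. A ball of radius $\sqrt m/20$ in $\R^m$ has volume at most $(2\pi e/400)^{m/2}=o(e^{-m})$. By Step~1, $\|\hat v-S\|>\sqrt m/20$ with probability $1-o(1)$ under $P_0$. On events 1--6 we have $\|v^*-S\|=o(\sqrt m)$. Strong convexity now gives, with probability $1-o(1)$,
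\[
f(\hat\theta)-V\ge\frac{\sigma^2}{2\lambda}\|\hat v-v^*\|^2=\Omega\Big(\frac{m^2\tau^2}{\lambda\ln^4m}\Big).
\]
This completes the proof.\hfill$\square$

\end{document}
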